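# Targeted Incentives for Imitation Dynamics: A Square-Root Threshold on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who imitate their highest-earning neighbor can be steered by rewarding their role models. We study the cheapest targeted rewards that take a two-strategy network of $n$ heterogeneous, opponent-coordinating imitators from an equilibrium to consensus on a desired strategy. On trees, we compute optimal rewards in polynomial time. For every fixed treewidth and every $\varepsilon>0$, we give a quasi-polynomial-time algorithm that pays $O(n^{1/2+\varepsilon})$ times the optimum. Our main result is that this exponent is best possible. Unless every problem in NP can be solved in quasi-polynomial time, no quasi-polynomial-time algorithm achieves the ratio $O(n^{1/2-\varepsilon})$, even on series-parallel networks, which are planar and have treewidth two. On the same networks, optimal seeding of threshold agents is known to take polynomial time. The difference arises because the payoff of a single role model can relay a long sequence of signals.

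## I. Introduction

Rewarding an imitator for a strategy makes that strategy look more successful to her neighbors, so a few well-placed rewards may convert an entire population. Riehl, Ramazi and Cao [1] formulated the resulting control problem for *opponent-coordinating* agents, who earn more when their neighbors match their strategy. They proved that rewards offered at an equilibrium lead to a unique new equilibrium, and used this to compute the optimal uniform reward. For targeted rewards they proposed exhaustive search and a greedy heuristic, IPRO, which was close to optimal in simulations. A related heuristic for general coordinating populations appears in [2], and direct control of strategies is studied in [3]. These works leave open how close an efficient algorithm can be guaranteed to come to the optimal targeted rewards.

More is known for best-responding, or threshold, agents [4], [5]. Finding a smallest set of seeds that converts a threshold network is hard to approximate within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms [6], and within $n^{1/2-\varepsilon}$ under a conjecture on planted dense subgraphs [7]. Algorithms and lower bounds for the related problem of satisfying a monotone circuit with few true inputs are given in [8]. On tree-like networks the difficulty disappears: optimal seeds can be found in time $n^{O(w)}$ when the treewidth is $w$ [9]. Since both dynamics are monotone cascades, one might expect the same for imitation.

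In this paper, we show that this expectation is correct for trees and fails by a polynomial factor at treewidth two. For heterogeneous opponent-coordinating agents who start at an equilibrium, we first compute optimal rewards on trees in polynomial time. Next, for any fixed treewidth, we approximate them within $O(n^{1/2+\varepsilon})$ in quasi-polynomial time. Finally, assuming that NP does not have quasi-polynomial-time algorithms, we rule out the ratio $O(n^{1/2-\varepsilon})$ in quasi-polynomial time at treewidth two. Under this assumption, the optimal exponent for such algorithms is therefore exactly $1/2$ for every fixed $w\ge2$. The lower bound applies in particular to polynomial-time heuristics such as IPRO.

In view of [9], the lower bound has to use a feature that threshold agents lack. A threshold agent sends her neighbors one signal, when she switches. Imitators also observe payoffs, and an agent's payoff changes whenever any of her neighbors switches.

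Several of our tools are borrowed. Codes and hashing were used to create gaps in monotone satisfiability by Umans [10] and Marx [11], and amplification by self-composition appears in [12]. Lemma 6 is a version of the list-recovery argument for folded Reed–Solomon and Parvaresh–Vardy codes [13], [14]. The recursive formula in Section V-C is in the spirit of Savitch's treatment of reachability [15]. The approximation algorithm uses disjunctive programming [16] and greedy covering [17], in a recursion reminiscent of algorithms for directed Steiner trees [18].

## II. Imitation networks under payoff incentives

Consider a connected undirected network of $n\ge2$ agents, each playing $A$ or $B$. Agent $i$ has neighbor set $\mathcal N_i$, degree $\deg_i$, and a rational payoff matrix $\pi^i$. Let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Throughout, all agents are opponent coordinating:
$$\pi^i_{AA}>\pi^i_{AB},\qquad \pi^i_{BB}>\pi^i_{BA}.$$
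When $k$ of her neighbors play $A$, the payoffs of agent $i$ for the two strategies are
$$u_i^A(k)=k\pi^i_{AA}+(\deg_i-k)\pi^i_{AB},\qquad u_i^B(k)=k\pi^i_{BA}+(\deg_i-k)\pi^i_{BB}.$$
Thus $u_i^A$ is increasing and $u_i^B$ is decreasing. Let $\Theta$ be the set of all values $u_i^B(k)$, so that $|\Theta|\le n^2$. A reward $r_i\ge0$ is added to both entries of row $A$ of $\pi^i$, which raises $u_i^A$ by $r_i\deg_i$.

One agent is active at each time, and each is active infinitely often. The active agent $i$ switches exactly when some neighbor with the other strategy earns strictly more than every member of $\bar{\mathcal N}_i$ who plays her current strategy.

The initial state $x(0)$ is an equilibrium without rewards and contains an $A$-player. By [1, Corollary 1], once a reward vector $r$ is offered, nobody switches from $A$ to $B$, and the network reaches an equilibrium that does not depend on the activation sequence. We say that $r$ *succeeds* if everyone plays $A$ in this equilibrium. It is *feasible* if it succeeds after any positive amount is added to all its entries. Its *cost* is $|r|=\sum_i r_i$.

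**Problem 1 (Targeted reward control [1, Problem 2]).** Given the network, the payoffs and $x(0)$, find a feasible reward vector of least cost.

The optimal cost $R^*$ is also the infimum of the costs of successful vectors. An algorithm has *ratio* $\rho$ if it always returns a feasible vector of cost at most $\rho R^*$. *Quasi-polynomial* time means time $2^{(\log N)^{O(1)}}$ on inputs of length $N$, and QP is the class of problems decidable in such time.

Write $y\le x$ if every $A$-player of $y$ plays $A$ in $x$. A state $x\ge x(0)$ *blocks* $r$ if it contains a $B$-player and, under the rewards $r$, no $B$-player would switch at $x$.

**Lemma 1.** *A reward vector succeeds if and only if no state blocks it. In particular, increasing rewards preserves success.*

*Proof.* If $r$ fails, the final equilibrium blocks it. Conversely, let $x$ block $r$, and suppose that an agent $i$ with $x_i=B$ switches to $A$ at some state $y\le x$. Then at $y$, an $A$-playing neighbor $j$ earns more than every $B$-player in $\bar{\mathcal N}_i$. At $x$, agent $j$ still plays $A$ and earns no less. Every $B$-player of $x$ also plays $B$ in $y$, and earns no more at $x$ than at $y$. So $i$ would switch at $x$, a contradiction. The trajectory therefore stays below $x$. Finally, a state that blocks $r$ blocks every smaller vector. ∎

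Both the algorithm and the lower bound use the following standard fact.

**Lemma 2.** *Let a forest have nonnegative node weights of total at most $\omega>0$, and let $N$ be a positive integer. One can delete fewer than $N$ nodes so that each remaining component weighs at most $\omega/N$.*

*Proof.* Root the forest. Repeatedly take a deepest node whose remaining subtree weighs more than $\omega/N$, delete it, and set aside the rest of that subtree. Each step disposes of weight greater than $\omega/N$. ∎

## III. Optimal rewards on trees

Even on a tree, the order in which the neighbors of an agent switch matters, because it determines the payoff that each of them observes. Choosing this order turns out to be an assignment problem.

**Theorem 1.** *On trees, Problem 1 can be solved exactly in polynomial time.*

*Proof.* A *plan* consists of a reward vector $r$, an order in which the initial $B$-players take turns to switch, and, for each such agent $v$, a *model* $\mu_v\in\mathcal N_v$ and a *bar* $\theta_v\in\Theta$. We require that, just before the turn of $v$:

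1. every $B$-player in $\bar{\mathcal N}_v$ earns at most $\theta_v$;
2. agent $\mu_v$ plays $A$ and earns at least $\theta_v$, reward included.

The trajectory of a successful vector gives a plan with that vector. Conversely, the vector of any plan is feasible, as one sees by activating the agents in the planned order. So it suffices to find a cheapest plan. In such a plan, each $r_v$ is zero or equals $(\theta-u_v^A(k))/\deg_v$ for some $\theta\in\Theta$ and some $k$.

We now describe plans locally. The *record* of an initial $B$-player $v$ is $(r_v,\mu_v,\theta_v,k_v)$, where $k_v$ is the number of her $A$-neighbors at her turn. The record of an initial $A$-player is $r_v$. Each agent $v$ also ranks her initially $B$-playing neighbors $j$ by their turns, giving them ranks $\rho_v(j)=1,2,\dots$.

Suppose that $v$ initially has $k_v^0$ neighbors playing $A$. Then she has $k_v^0+\rho_v(j)-1$ of them just before the turn of $j$. If $v$ starts with $B$, then $j$ precedes $v$ exactly when $k_v^0+\rho_v(j)\le k_v$. Label each edge $vj$ with the two records and with the ranks $\rho_v(j),\rho_j(v)$, where defined. There are polynomially many labels. Requirements 1 and 2 split into conditions on single labels. We also require of each label that its two ends agree on which of them switches first.

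Any records and rankings that satisfy these conditions come from a plan. Indeed, they order the initial $B$-players in each $\bar{\mathcal N}_v$. Root the tree and merge these orders from the root downward. When a child $j$ of $v$ is processed, $\bar{\mathcal N}_j$ meets the previously ordered set only within $\{v,j\}$, where the orders agree. Two linear orders that agree on their intersection have a common extension.

For each nonroot $v$ and each admissible label of its parent edge, we compute the least total reward in the subtree of $v$, working upward. The label fixes the record of $v$ and the rank, if any, of its parent. Children who start with $A$ are optimized separately. For a child who starts with $B$, the cost of each available rank is the least entry of that child's table consistent with this rank and with the record of $v$. Assigning the available ranks to these children is a minimum-cost perfect matching problem. At the root we do the same for every record. ∎

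## IV. Approximately optimal rewards for bounded treewidth

When two agents share many neighbors, their local orders overlap in many places and the preceding argument breaks down. We work with blocking states instead.

**Theorem 2.** *For every fixed $w$ and $\varepsilon\in(0,1]$, Problem 1 has a deterministic quasi-polynomial-time algorithm with ratio $O(n^{1/2+\varepsilon})$ on networks of treewidth at most $w$.*

The idea is as follows. Paying everyone about $R^*/\sqrt n$ leaves only about $\sqrt n$ agents who need more. We select the additional rewards with a linear program whose rounding loss is nearly linear in the number of such agents.

### A. Blocking states as labelings of a tree

Fix a guess $R>0$, and put $\kappa=\lceil\sqrt n\,\rceil$ and $\delta=R/\kappa$. We consider rewards
$$r_i=\delta(1+e_i),\qquad e_i\in\{0,\dots,\kappa\}.\tag{1}$$
By Lemma 1, these rewards fail exactly when each agent can be given a tuple $(x_i,k_i,\theta_i,f_i)$, with $\theta_i\in\Theta$ and $f_i\in\{0,\dots,\kappa\}$, such that:

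1. $x\ge x(0)$, some agent plays $B$, and $k_i$ is the number of $A$-neighbors of $i$;
2. each $B$-player $i$ has a $B$-player $j\in\bar{\mathcal N}_i$ with $u_j^B(k_j)\ge\theta_i$;
3. $u_j^A(k_j)+\delta(1+f_j)\deg_j\le\theta_i$ whenever an $A$-player $j$ is adjacent to a $B$-player $i$;
4. $f_i\ge e_i$ for every $i$.

In polynomial time one can compute a nice tree decomposition $\mathcal T$ of width $O(w)$, with $O(n)$ nodes of degree at most three, in which each network edge is introduced once and each agent is forgotten once [19, Ch. 7]. We identify each agent with the node at which she is forgotten.

Label the edge above a node of $\mathcal T$ with the following data for each agent in its bag: her tuple, her number of $A$-neighbors along the edges introduced so far, and a bit recording whether condition 2 has been witnessed. One more bit records whether a $B$-player has appeared. The number of possible labels per edge is at most some $W=n^{O(w)}$.

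Conditions 1–4 become constraints on the labels around each node. Thus (1) fails exactly when some labeling satisfies all node constraints. The entry $e_i$ occurs only at the node of agent $i$, and increasing it tightens that constraint.

A *piece* is a connected set $P$ of nodes of $\mathcal T$ with at most three boundary edges. Let $\Omega(P)$ be the set of labelings of these edges, so that $|\Omega(P)|\le W^3$. A vector $e$ on the agents of $P$ *kills* $q\in\Omega(P)$ if $q$ has no extension satisfying all constraints in $P$. This can be tested by dynamic programming. The coordinatewise maximum of several vectors kills everything that any of them kills. The rewards (1) succeed exactly when $e$ kills the single, empty, element of $\Omega(\mathcal T)$.

Set
$$\Gamma=1+3\ln W,\qquad d=\lceil(96\,\Gamma\log_2n)^{1/\varepsilon}\rceil,\qquad b=24d.$$

**Lemma 3.** *For $j\ge1$, a piece with at most $d^j$ marked nodes can be partitioned into at most $b$ pieces, each with at most $d^{j-1}$ marked nodes.*

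*Proof.* By Lemma 2, choose fewer than $d$ nodes whose removal leaves at most $d^{j-1}$ marks per component. Add the nodes incident with boundary edges, and then the branch nodes of the subtree spanning all chosen nodes. The resulting set $X$ has at most $2(d+2)\le6d$ nodes. If it is empty, the trivial partition works. Otherwise its removal leaves at most $3|X|$ components. Each has at most two boundary edges, since three would force it to contain a branch node. Take these components together with the single nodes of $X$. ∎

### B. A linear relaxation and its rounding

We define polytopes $\mathcal K_j(P)$ of pairs $(y,c)$, where $y\in[0,1]^{\Omega(P)}$ and $c\ge0$. Let $\chi_e$ be the indicator of the labelings killed by $e$. The polytope $\mathcal K_0(P)$ is the convex hull of the pairs $(\chi_e,|e|)$ for which $e$ has at most one nonzero entry.

For $j\ge1$, take a partition of $P$ into at most $b$ pieces $P_i$. Consider the pairs $(y,c)$ for which there are $(y_i,c_i)\in\mathcal K_{j-1}(P_i)$ with
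$$c=\sum_ic_i,\qquad y(q|_P)\le\sum_i y_i(q|_{P_i})\tag{2}$$
for every labeling $q$ of the boundary edges of all the parts. Here $q|_P$ denotes restriction to the boundary of $P$. Let $\mathcal K_j(P)$ be the convex hull of these pairs over all such partitions.

If $e$ kills $q|_P$, then it kills some $q|_{P_i}$, since otherwise the extensions in the parts could be glued together. By Lemma 3 and induction,
$$e\text{ has at most }d^j\text{ nonzero entries}\ \Longrightarrow\ (\chi_e,|e|)\in\mathcal K_j(P).\tag{3}$$

The convex hull of nonempty polytopes $\{v:M_sv\le g_s\}$ consists of the sums $\sum_sv_s$ with $M_sv_s\le\lambda_sg_s$, $\lambda_s\ge0$ and $\sum_s\lambda_s=1$ [16]. There are $n^{O(b)}$ partitions, each with at most $W^{3b}$ inequalities (2). Hence $\mathcal K_j(P)$ is described by a linear program of size $n^{O(wb(j+1))}$, whose solutions supply the convex decompositions at all levels.

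**Lemma 4.** *Given such a solution for $(y,c)\in\mathcal K_j(P)$ and a threshold $\tau$ with $(4b)^j/n^2\le\tau\le1$, one can construct a vector $e$ that kills every $q$ with $y(q)\ge\tau$ and satisfies*
$$|e|\le\gamma_jc/\tau,\qquad\text{where }\gamma_j=\Gamma(4\Gamma b\log_2n)^j.$$

*Proof.* On a universe of at most $W^3$ elements, the greedy algorithm finds a set cover costing at most $\Gamma$ times any fractional cover [17]. We regard each vector as the set of labelings that it kills, and combine the selected vectors by their coordinatewise maximum.

For $j=0$, the coefficients of the convex combination, divided by $\tau$, form a fractional cover of cost $c/\tau$.

For $j\ge1$, write $(y,c)=\sum_s\lambda_s(y^s,c^s)$, where each term satisfies (2) for one partition. Let $t$ range over $\frac12,\frac14,\dots,t_0$, where $\tau/4<t_0\le\tau/2$. There are at most $2\log_2n$ such values. For each $s$ and $t$, apply the induction hypothesis with threshold $t/b$ in every part. This gives a vector $e^{s,t}$ of cost at most $\gamma_{j-1}bc^s/t$. It kills every $q$ with $y^s(q)\ge t$, because by (2) each extension of $q$ has value at least $t/b$ in some part.

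Give $e^{s,t}$ the weight $2\lambda_st/\tau$. For every $a\in[0,1]$, the values $t\le a$ sum to at least $a-t_0$. A labeling with $y(q)\ge\tau$ is therefore covered with total weight at least $2(y(q)-t_0)/\tau\ge1$. This fractional cover costs at most $4b\gamma_{j-1}(\log_2n)c/\tau$, and greedy covering completes the induction. ∎

The least feasible uniform reward $r_0^*$ can be computed in polynomial time [1, Sec. V-A]. By Lemma 1, $r_0^*\le R^*\le nr_0^*$. Let $J=\lceil\log_d\kappa\rceil$.

> **Algorithm 1.**
> 1. Compute $r_0^*$. If it is zero, return the zero vector.
> 2. For each $R=2r_0^*,4r_0^*,\dots$ not exceeding $2nr_0^*$, minimize $c$ subject to $(1,c)\in\mathcal K_J(\mathcal T)$.
> 3. Round each solution found by Lemma 4 with $\tau=1$, and form the rewards (1).
> 4. Return the cheapest of these reward vectors.

*Proof of Theorem 2.* For bounded $n$, the uniform reward has bounded ratio. So let $n$ be large enough that $d\kappa\le n$, and assume $r_0^*>0$. Since $d\ge96$, we have $(4b)^J\le d^{2J}\le(d\kappa)^2\le n^2$. Lemma 4 therefore applies, and every vector formed in step 3 succeeds.

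Some guess satisfies $R^*<R\le2R^*$. For this guess, take a successful $r$ with $|r|\le R$ and put $e_i=\lfloor r_i/\delta\rfloor$. The rewards (1) then succeed, and $|e|\le\kappa\le d^J$. By (3), the linear program has value at most $\kappa$. The returned cost is thus at most
$$\delta(n+\gamma_J\kappa)\le2R^*(\sqrt n+\gamma_J).$$
The choice of $d$ gives $\gamma_J\le\Gamma d^{(1+\varepsilon)J}\le\Gamma(d\kappa)^{1+\varepsilon}=O(n^{1/2+\varepsilon})$. Since $b$ and $J$ are polylogarithmic in $n$, the linear programs and the rounding recursion have quasi-polynomial size. ∎

## V. Hardness of control on series-parallel networks

We now show that the exponent in Theorem 2 cannot be lowered. By a series-parallel network we mean one of treewidth at most two. All such networks are planar.

**Theorem 3.** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial-time algorithm for Problem 1 has ratio $O(n^{1/2-\varepsilon})$ on series-parallel networks. This holds even if all payoff entries are nonnegative integers bounded by a polynomial in $n$.*

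The proof has three ingredients: imitators can implement counters, a tree of counters can evaluate certain monotone formulas, and these formulas admit a square-root gap.

### A. Role models as counters

**Definition 1.** A *counter system* consists of *cells* partitioned into linearly ordered *chains*, a tree whose nodes are the chains, and *rules* $c_1\wedge c_2\Rightarrow c_3$, where $c_1=c_2$ is allowed. The cells of each rule lie in two adjacent chains, and every pair of adjacent chains shares a rule. Some one-cell chains are designated as *inputs*. A set of cells is *closed* if it obeys all rules and meets each chain in an initial segment.

Let $\mathrm{opt}$ be the least size of a set of inputs whose only closed superset is the set of all cells, with $\mathrm{opt}=\infty$ if there is none.

**Proposition 1.** *From a counter system one can construct, in polynomial time, a series-parallel instance of Problem 1 whose number $n$ of agents is linear in the number of cells and rules, and for which*
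$$\min\{\mathrm{opt},n\}\le R^*\le3\,\mathrm{opt}.$$

*Proof.* Each chain has a *hub*. Each cell has one *port* for each of its occurrences in a rule, and one spare port. All ports are adjacent to the hub of their chain. For a rule $c_1\wedge c_2\Rightarrow c_3$ with ports $p_1,p_2,p_3$, add a *gate*, a *guard* and a *key*, joined by the paths
$$p_1-\text{gate}-p_3,\qquad p_2-\text{key}-\text{guard}-\text{gate}.$$
Attach a *sponsor* to the spare port of each input. Finally, attach a leaf, called an *anchor*, to every hub and every sponsor.

This network is connected. It can be obtained from the tree of hubs by joining each gate to two adjacent hubs, then duplicating, subdividing and deleting edges, and attaching pendant trees. These operations keep the treewidth at most two.

Put $U=n^2+2$ and $\Lambda=3nU$. The payoff matrices of the hubs and of the other agents are, respectively,
$$\begin{pmatrix}2U&0\\0&1\end{pmatrix},\qquad\frac1{\deg_i}\begin{pmatrix}\alpha_i+1&\alpha_i\\\beta_i&\beta_i+1\end{pmatrix}.$$
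Without rewards, a nonhub earns a payoff in $[\alpha_i,\alpha_i+1]$ when playing $A$, and in $[\beta_i,\beta_i+1]$ when playing $B$. For a cell $c$, let $n_c$ be the number of ports of earlier cells in its chain, and put $\beta_c=(2n_c+3)U\le\Lambda$. The levels are as follows.

| Agent | $\alpha_i$ | $\beta_i$ |
|---|---|---|
| port of type $p_1$ of cell $c$ | $2\Lambda$ | $\beta_c$ |
| port of type $p_2$ of cell $c$ | $4\Lambda$ | $\beta_c$ |
| any other port of cell $c$ | $0$ | $\beta_c$ |
| gate | $2\Lambda$ | $U$ |
| guard | $0$ | $3\Lambda$ |
| key | $4\Lambda$ | $U$ |
| sponsor | $3U-3$ | $0$ |
| anchor | $4\Lambda$ | $0$ |

For a closed set $C$, define a state $x^C$. Hubs, sponsors and anchors play $A$. A port plays $A$ exactly when its cell is in $C$. The key and guard of a rule play $A$ exactly when $c_2\in C$, and its gate does so exactly when $c_1,c_2\in C$. We take $x(0)=x^\emptyset$. Note that an $A$-playing hub with $k$ ports playing $A$ earns $2U(k+1)$ before rewards.

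*Stability.* Suppose that all rewards are at most $n$, and that sponsors of inputs outside $C$ receive at most $1$. Rewards then add at most $n^2$ to any payoff. We check that no $B$-player switches at $x^C$.

- A port of $c\notin C$ earns at least $\beta_c$, while its hub earns at most $2U(n_c+1)+n^2<\beta_c$. An adjacent gate or key plays $B$; for a port of type $p_3$ this holds because $C$ is closed. An adjacent sponsor earns at most $3U=\beta_c$.
- A key or guard playing $B$ has no $A$-neighbor.
- Consider a gate playing $B$. If $c_2\notin C$, its guard plays $B$ and earns at least $3\Lambda$, more than any $A$-neighbor of the gate. Otherwise $c_1\notin C$, and all its $A$-neighbors have $\alpha_i=0$. They earn less than $U$, hence less than the gate.

Anchors earn more than every $B$-player, so no $A$-player switches at $x^\emptyset$ either. Thus $x(0)$ is an equilibrium.

*Lower bound.* If $|r|<\min\{\mathrm{opt},n\}$, fewer than $\mathrm{opt}$ sponsors receive more than $1$. Their inputs lie in a proper closed set $C$, and $x^C$ blocks $r$.

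*Upper bound.* Pay $3$ to each sponsor of an optimal input set. These sponsors earn at least $3U+3$ and convert their spare ports. In the final equilibrium, let $C$ be the set of cells all of whose ports play $A$.

We claim that if one port of $c$ plays $A$, then $c$ and all earlier cells are in $C$. Otherwise, let $c'\le c$ be the earliest cell with a $B$-playing port. The hub has at least $n_{c'}+1$ ports playing $A$, so it earns at least $\beta_{c'}+U$. The $B$-playing port sees no $B$-payoff above $\beta_{c'}+1$ and would switch, a contradiction.

Now let $c_1,c_2\in C$ for some rule. No $B$-payoff exceeds $3\Lambda+1$, so $p_2$ forces the key to play $A$, and the key forces the guard. The remaining $B$-payoffs seen by the gate and by $p_3$ are at most $\Lambda+1$. Hence $p_1$ forces the gate, and the gate forces $p_3$. By the claim, $c_3\in C$. So $C$ is closed and contains the chosen inputs. It therefore contains all cells, and every agent plays $A$. ∎

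### B. Evaluating formulas with counters

**Definition 2.** Fix a rooted tree whose leaves are distinct Boolean variables. A *tree formula* at a leaf $z$ is either $z$ or $0$. A tree formula at an internal node $v$ is a nonempty conjunction of *clauses*, each of which is a disjunction of one tree formula at each child of $v$.

Every node has an identically false formula, and we omit such disjuncts when writing clauses. We identify an assignment with its set $Z$ of true variables. The size $|F|$ of a formula counts all occurrences of clauses, variables and constants.

A variable may occur many times in a tree formula. Nevertheless, one counter per node suffices to evaluate it, because the clauses can be checked one after another.

**Lemma 5.** *For a tree formula $F$ at an internal root, there is a counter system of size $O(|F|)$, with a one-cell chain for each variable and a one-cell output chain, such that:*

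*(a) if $F(Z)=1$, every closed set containing $Z$ contains the output;*

*(b) every closed set containing the output contains all cells;*

*(c) if $F(Z)=0$, some closed set omits the output and contains exactly the variables in $Z$.*

*Proof.* The chain of an internal node $v$ consists of all occurrences of clauses at $v$, from left to right. For such a clause $c$ and an internal child $v'$, the disjunct of $c$ at $v'$ occupies an interval of the chain of $v'$. These intervals partition that chain and appear in the order of the clauses $c$. Let $\mathrm{last}(c,v')$ be the last cell of the interval. The rules are:

- $c\Rightarrow\mathrm{last}(c,v')$ and $\mathrm{last}(c,v')\Rightarrow c$;
- $c^-\wedge z\Rightarrow c$ whenever the variable $z$ is a disjunct of $c$, where $c^-$ is the predecessor of $c$ and is dropped if $c$ is first;
- the last cell of the root implies the output, and conversely;
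- the last cell of $v$ implies each variable that is a child of $v$.

For (a), fix a closed set containing $Z$. We show by induction from the leaves that it contains a true clause $c$ whenever it contains all earlier cells of that chain. If a variable makes $c$ true, the second rule applies. Otherwise $c$ has a true disjunct at an internal child $v'$. The first rule, applied to $c^-$ if it exists, supplies all cells before the interval of that disjunct. The induction hypothesis supplies the clauses of the interval one by one, and the first rule then gives $c$. Applying this to the clauses at the root proves (a).

For (b), the output gives the last cell of the root, hence the last cell of every chain, and hence all cells.

For (c), choose a false clause $c_v$ at each internal node $v$, from the root downward, so that $c_{v'}$ belongs to the disjunct of $c_v$ at $v'$. Take $Z$ together with the cells strictly before $c_v$ in each chain. The first rules hold because $c<c_v$ is equivalent to $\mathrm{last}(c,v')<c_{v'}$. A rule of the second kind could fail only for $c=c_v$, but then $z\notin Z$ since $c_v$ is false. The premises of the remaining rules are absent. ∎

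### C. Tree formulas with a square-root gap

An instance of Exact Cover is a $0$–$1$ matrix $(a_{ij})$, which we may pad to size $m\times m$. A *solution* is a string $s\in\{0,1\}^m$ with $\sum_ja_{ij}s_j=1$ for all $i$. Deciding whether a solution exists is NP-complete [20]. Below, $m$ is large and $o(1)$ refers to $m\to\infty$.

**Proposition 2.** *From an instance of Exact Cover one can construct, in quasi-polynomial time, a tree formula $F$ on $V\ge m$ variables with the following properties. If a solution exists, then $F$ is satisfied by a set of at most $V^{1/2+o(1)}$ variables. Otherwise every satisfying set has at least $V^{1-o(1)}$ variables.*

We need some notation and a lemma. Let $L=\lceil\log_2m\rceil$, choose a prime $p$ between $2^{L^2}$ and $2^{L^2+1}$, and put
$$M=p^L,\qquad D=\Big\lfloor\frac p{2Lm}\Big\rfloor,\qquad K=16L,\qquad h=\lceil\log_LM\rceil.$$
Then
$$mp=M^{o(1)},\qquad4^h=M^{o(1)},\qquad D^L=M^{1-o(1)},\qquad K^h=M^{1+o(1)}.\tag{4}$$

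A *string* means a binary string $s$ of length $|s|\le m$. Define polynomials over $\mathbb F_p$ by
$$P_s(Y)=Y^{|s|}+\sum_{j\le|s|}s_jY^{j-1},\qquad E_s(Y)=\sum_{i=1}^m\Big(\sum_{j\le|s|}a_{ij}s_j-1\Big)Y^{i-1}.$$
Distinct strings have distinct $P_s$. A string of length $m$ is a solution exactly when $E_s=0$. For $y\in\mathbb F_p$, the *tag* of $s$ at $y$ is
$$\lambda_y(s)=\big(P_s(y),P_s(y+1),\dots,P_s(y+L-1)\big)\in\mathbb F_p^L.$$
A set $Z\subseteq\mathbb F_p^L$ *supports* $s$ if $\lambda_y(s)\in Z$ for at least $p/2$ values of $y$. The following argument is that of [13], [14].

**Lemma 6.** *A set with fewer than $D^L$ elements supports fewer than $M$ strings.*

*Proof.* By counting coefficients, there is a nonzero polynomial $Q$ over $\mathbb F_p$ in $L$ variables, of degree less than $D$ in each, that vanishes on the set. If $s$ is supported, then $Q(P_s(Y),\dots,P_s(Y+L-1))$ has degree less than $p/2$ and at least $p/2$ roots, so it is zero.

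Let $\xi$ be a root of $Y^p-Y-1$, which is irreducible over $\mathbb F_p$. Since $\xi^p=\xi+1$, we have $P_s(\xi+j)=P_s(\xi)^{p^j}$. Thus $P_s(\xi)$ is a root of $Q(Y,Y^p,\dots,Y^{p^{L-1}})$. Because $D\le p$, this polynomial is nonzero and has degree less than $M$. The values $P_s(\xi)$ are distinct because $m<p$. ∎

The construction can be understood as a game in which a refuter chooses a clause and her opponent chooses a disjunct. The variables form many blocks, each holding a copy of $\mathbb F_p^L$. A small assignment supports few strings in a typical block. The refuter repeatedly cuts the binary tree of strings into parts, and sends each part to a group of blocks where it has little support. Strings are represented by short sketches to keep the formula small.

*Proof of Proposition 2.* Take a complete $K$-ary tree of height $h$ and call its leaves *blocks*. Give each block $t$ the variables $z_{t,\lambda}$, $\lambda\in\mathbb F_p^L$, as children. Then $V=K^hM=M^{2+o(1)}$. Heights are measured from the blocks.

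*Step 1: The formula.* Let $\ell=\lceil\log_2K^h\rceil+2$, and fix $\mathbf y=(y_1,\dots,y_\ell)\in\mathbb F_p^\ell$. The *sketch* $\sigma(s)$ of a string consists of its length, its tags $\lambda_{y_k}(s)$, and its *checks* $E_s(y_k)$, for $k\le\ell$. Let $\Sigma$ be the set of all tuples of this format, so that $|\Sigma|=(m+1)p^{(L+1)\ell}$. Write $\sigma[k]$ for the $k$th tag of $\sigma\in\Sigma$.

Appending a bit $a$ to $s$ changes $P_s$ and $E_s$ by polynomials that depend only on $|s|$ and $a$. So there is an explicit operation $\sigma\mapsto\sigma a$, defined on the members of $\Sigma$ of length less than $m$, with $\sigma(s)a=\sigma(sa)$.

We define formulas $F_v(\sigma,H)$ for $\sigma\in\Sigma$ and $H\subseteq\Sigma$. At a block $t$, if $\sigma$ has length less than $m$, let
$$F_t(\sigma,H)=\bigwedge_{k_0,k_1\le\ell}\ \ \bigvee_{a\in\{0,1\}:\ \sigma a\notin H}z_{t,(\sigma a)[k_a]}.\tag{5}$$
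If $\sigma$ has length $m$, let $F_t(\sigma,H)$ be $z_{t,\sigma[1]}$ when all checks of $\sigma$ vanish, and false otherwise. At a higher node $v$, let
$$F_v(\sigma,H)=\bigwedge_{X,\iota}\ \bigvee_{\sigma'\in X}F_{\iota(\sigma')}(\sigma',H\cup X).\tag{6}$$
Here $X$ ranges over the subsets of $\Sigma$ that contain $\sigma$ and have at most $K$ elements, and $\iota$ ranges over the injections from $X$ to the children of $v$.

Finally, $F$ is the conjunction over all $\mathbf y$ of $F_{\mathrm{root}}(\sigma(o),\emptyset)$, where $o$ is the empty string. Injectivity of $\iota$ makes $F$ a tree formula. Each conjunction (6) has at most $(|\Sigma|+1)^K$ clauses, and $h$, $K$, $\ell$ and $\log|\Sigma|$ are polynomial in $L$. Hence $F$ can be written out in time $2^{L^{O(1)}}$.

*Step 2: A solution gives a small satisfying set.* Let $s^*$ be a solution. In every block, make true the variables of all tags $\lambda_y(s)$, where $y\in\mathbb F_p$ and $s$ is a nonempty prefix of $s^*$. By (4), this uses at most $K^hmp=V^{1/2+o(1)}$ variables.

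Fix $\mathbf y$. Say that $s^*$ *fits* $(\sigma,H)$ if one of its prefixes has sketch $\sigma$ and no longer prefix has its sketch in $H$. We claim that $F_v(\sigma,H)$ is then true.

At a block, the next bit of $s^*$ gives a true disjunct in every clause of (5). If there is no next bit, all checks vanish and $z_{t,\sigma[1]}$ is true. For a clause of (6), let $\sigma'$ be the sketch of the longest prefix of $s^*$ whose sketch lies in $X$. Since $\sigma\in X$, the string $s^*$ fits $(\sigma',H\cup X)$, and the claim follows by induction. As $s^*$ fits $(\sigma(o),\emptyset)$, the formula $F$ is true.

*Step 3: Dividing the strings among the blocks.* Suppose now that there is no solution, and let $Z$ be a set of variables with
$$|Z|<4^{-h}K^hD^L=V^{1-o(1)}.$$
Let $Z_t=\{\lambda:z_{t,\lambda}\in Z\}$. Call a block *heavy* if $|Z_t|\ge D^L$, and *light* otherwise. For a node $v$ and a string $s$, let $\omega_v(s)$ be the fraction of the blocks $t$ at or below $v$ that are light and for which $Z_t$ supports $s$. Extend $\omega_v$ additively to sets of strings.

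For a string $s$ and a set $S$ of strings, let $\mathcal D(s,S)$ consist of the proper extensions $s'$ of $s$ such that no prefix of $s'$ longer than $s$, including $s'$ itself, belongs to $S$. For $v$ of height $j$, call the triple $(v,s,S)$ *good* if:

- the fraction of heavy blocks at or below $v$ is less than $4^{-j}$;
- $\omega_v(\mathcal D(s,S))<L^j$.

The triple $(\mathrm{root},o,\emptyset)$ is good by the bound on $|Z|$, Lemma 6, and $M\le L^h$.

Let $(v,s,S)$ be good, with $j\ge1$. The set $\mathcal D(s,S)$ is a forest in the binary tree of strings. Apply Lemma 2 to it with weights $\omega_v$ and $N=8L$. Let $S'$ consist of $s$ and the deleted strings, so that $|S'|\le8L$. For each $s'\in S'$, the set $\mathcal D(s',S\cup S')$ lies in at most two remaining components. Therefore
$$\omega_v(\mathcal D(s',S\cup S'))\le L^{j-1}/4.$$

Both $\omega_v$ and the fraction of heavy blocks are averages of the corresponding quantities over the children $v'$ of $v$. By Markov's inequality, each of the two conditions for $(v',s',S\cup S')$ to be good fails for at most $K/4$ children. Each $s'$ thus has at least $K/2=8L$ suitable children, and we can assign distinct suitable children to the members of $S'$.

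Continuing downward produces a family of good triples, with at most one at each node. This family does not depend on $\mathbf y$.

*Step 4: Falsifying the formula.* Consider a triple $(t,s,S)$ of this family at a block. Goodness at height zero says that $t$ is light and that $Z_t$ supports no string in $\mathcal D(s,S)$. We impose the following requirements on $\mathbf y$:

- if $|s|=m$, then $E_s(y_k)\ne0$ for some $k$;
- if $|s|<m$, then for each bit $a$ with $sa\notin S$, some $k$ satisfies $\lambda_{y_k}(sa)\notin Z_t$.

In the first case, $E_s$ is a nonzero polynomial of degree less than $m\le p/2$. In the second, $sa$ is unsupported. So a uniformly random $\mathbf y$ violates each requirement with probability at most $2^{-\ell}$. There are at most $2K^h<2^\ell$ requirements, and hence some $\mathbf y$ meets them all.

For this $\mathbf y$, we show that $F_v(\sigma(s),\sigma(S))$ is false for every triple of the family. At a block this follows from the requirements, because $\sigma(s)a\notin\sigma(S)$ implies $sa\notin S$. At a higher node, take $X=\sigma(S')$ in (6). For each member of $X$, choose one preimage in $S'$, and let $\iota$ select the child assigned to that preimage. By induction, all disjuncts of this clause are false. At the root we obtain $F(Z)=0$. ∎

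### D. Amplifying the gap

The gap in Proposition 2 is measured against the number of variables, whereas the size of the network is governed by the much larger $|F|$. Composing the counter system with itself removes this discrepancy.

*Proof of Theorem 3.* Take $F$ from Proposition 2 and let $\nu=\lceil\log_2|F|\rceil$. Arrange copies of the system of Lemma 5 in a complete $V$-ary tree with $\nu$ levels, identifying each variable cell of a copy with the output cell of the corresponding child copy. The inputs are the $V^\nu$ variable cells at the bottom. The chains again form a tree, so Proposition 1 gives a series-parallel instance with
$$V^\nu\le n=O(|F|V^\nu).$$
Since $|F|\le2^\nu$, we have $n=V^{(1+o(1))\nu}$. Moreover, $\log n$ is polynomial in $\log m$.

A set of inputs gives each copy a truth value, by evaluating $F$ from the bottom upward. If the top copy is true, parts (a) and (b) of Lemma 5 show that every closed superset of these inputs contains all cells. If it is false, we construct a proper closed superset recursively. Use part (c) in the top copy, include all cells beneath its true variables, and repeat the construction beneath its false variables.

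Thus $\mathrm{opt}$ is the least number of inputs that make the top copy true. Different child copies have disjoint inputs, so $\mathrm{opt}=k^\nu$, where $k$ is the least size of a satisfying set of $F$, possibly infinite. Propositions 1 and 2 now give
$$R^*\le n^{1/2+o(1)}\ \text{ if a solution exists},\qquad R^*\ge n^{1-o(1)}\ \text{ otherwise}.$$

All nonhubs have degree at most three. Multiplying all payoffs by six therefore makes them nonnegative integers of size $O(n^3)$, and multiplies $R^*$ by six.

For large $m$, an algorithm with ratio $O(n^{1/2-\varepsilon})$ returns a cost below $n^{1-\varepsilon/2}$ exactly when a solution exists. If it runs in quasi-polynomial time, then Exact Cover, and with it all of NP, lies in QP. ∎

**Remark.** A monotone formula in conjunctive normal form is a tree formula on a star. Lemma 5 and Proposition 1 therefore reduce Set Cover to Problem 1 in polynomial time, losing a factor of at most three. Set Cover is NP-hard to approximate within any constant [21], so the same holds for Problem 1 on series-parallel networks. The separation between treewidth one and two thus requires only $\mathrm P\ne\mathrm{NP}$.

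## VI. Concluding remarks

We have established three facts about targeted rewards for opponent-coordinating imitators who start at an equilibrium: (i) optimal rewards on trees can be computed in polynomial time; (ii) for any fixed treewidth, they can be approximated within $O(n^{1/2+\varepsilon})$ in quasi-polynomial time; (iii) unless $\mathrm{NP}\subseteq\mathrm{QP}$, the exponent $1/2$ cannot be improved in such time, even at treewidth two. Monotonicity, unique convergence, planarity and small separators are therefore not enough to guarantee the near-optimal performance observed in the simulations of [1].

It remains open whether the ratio of Theorem 2 can be achieved in polynomial time, and whether the full gap of Theorem 3 holds for polynomial-time algorithms assuming only $\mathrm P\ne\mathrm{NP}$. Our hard instances use heterogeneous payoffs and agents of large degree. It would also be useful to know whether better guarantees are possible on networks of bounded treewidth when all agents share one payoff matrix.
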